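# Certifying almost all quantum states: a short proof by harmonic extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Preskill, and Soleimanifar showed that almost every $n$-qubit state can be certified using single-qubit measurements and two amplitude queries per copy. Their proof bounds the relaxation time of a random walk by $\mathcal O(n^2)$ through a long construction of multi-commodity flows. We replace that construction with a one-page argument. Its main step extends a function harmonically across the strings of small amplitude, and its only probabilistic input is a pair of elementary tail bounds. The argument gives the optimal relaxation time $\mathcal O(n)$, so the original protocol needs only $\mathcal O(n)$ copies, or $\mathcal O(n^2)$ copies with nonadaptive Pauli measurements. It also applies to state designs of order $\mathcal O(n)$.

## 1 Introduction

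An experiment built to prepare an $n$-qubit state $|\psi\rangle$ produces some state $\rho$, and one would like evidence that the fidelity $\langle\psi|\rho|\psi\rangle$ is near one. Suppose that the target is described by a query model $\Psi$, which maps $x\in\{0,1\}^n$ to a number $\Psi(x)$ proportional to $\langle x|\psi\rangle$. *How many copies of $\rho$ are needed if the qubits must be measured separately?*

Huang, Preskill, and Soleimanifar [HPS] proved that polynomially many copies suffice for all but an exponentially small fraction of targets. Their protocol (a) can be run with Pauli measurements chosen in advance, and (b) consults just two computational-basis amplitudes per copy. Later protocols cover every target [GHO] or use a constant number of copies [CLSW, CLS, DLH+, CB], but each gives up (a) or (b). Appendix A compares these results.

Here we give a short proof of the theorem of [HPS] for their own protocol, with both features intact and with better bounds.

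## 2 Our main results

Write $w_x=|\Psi(x)|^2$. Consider the walk on the support of $w$ that picks a uniformly random hypercube neighbor $y$ of its position $x$ and moves there with probability $w_y/(w_x+w_y)$. The *relaxation time* $\tau$ of $|\psi\rangle$ is the inverse spectral gap of this walk. The first theorem reduces certification to bounding $\tau$. It is due to [HPS], and we prove it in Appendix B to keep the paper self-contained.

**Theorem 1 (Certification from the relaxation time).** *Let $\tau^*\ge\max\{\tau,1\}$ and $0<\epsilon,\delta<1$. For every $\rho$, with probability at least $1-\delta$, Protocol 1 below outputs* Failed *if $\langle\psi|\rho|\psi\rangle<1-\epsilon$ and* Certified *if $\langle\psi|\rho|\psi\rangle\ge1-\frac{\epsilon}{2\tau^*}$, provided that the number of copies satisfies*

$$T\ge 72\,\frac{(\tau^*)^2}{\epsilon^2}\ln\frac1\delta\quad\text{(Pauli version)},\qquad T\ge 32\,\frac{\tau^*}{\epsilon}\ln\frac1\delta\quad\text{(direct version)}.$$

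The main theorem is proved in Appendix C.

**Theorem 2 (Certification of almost all states).** *For every $n$, all but a $2^{1-n}$ fraction of $n$-qubit pure states, in Haar measure, satisfy*

$$n\le\tau\le 2^{30}n .$$

*For these targets, Theorem 1 holds with $\tau^*=2^{30}n$. For fixed $\delta$, they are certified from $\mathcal O(n/\epsilon)$ copies by single-qubit measurements, and from $\mathcal O(n^2/\epsilon^2)$ copies by nonadaptive single-qubit Pauli measurements.*

The main theorem of [HPS] has $\tau^*=\mathcal O(n^2)$, which gives $\mathcal O(n^2/\epsilon)$ and $\mathcal O(n^4/\epsilon^2)$ copies respectively. Theorem 2 implies it, with fewer copies and a wider acceptance region. We chose the constant $2^{30}$ to keep the arithmetic short.

## 3 Certification procedure

The following protocol is that of [HPS].

> **Protocol 1 (Shadow overlap).** Carry out steps 1–3 on each of $T$ independent copies of $\rho$.
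>
> 1. Pick a qubit $k$ uniformly. Measure every other qubit in the $Z$ basis, with outcome $z$. Let $z^{(0)},z^{(1)}$ be the two completions of $z$ to an $n$-bit string.
> 2. Let $Q$ be the projector onto the span of $\Psi(z^{(0)})|0\rangle+\Psi(z^{(1)})|1\rangle$. If this vector vanishes, then $Q=0$.
> 3. Obtain a score $\omega$ from qubit $k$ in one of two ways.
>    - *Pauli version:* measure a uniformly chosen one of $X,Y,Z$, observe the eigenstate $|s\rangle$, and set $\omega=\operatorname{Tr}[Q(3|s\rangle\langle s|-I)]$.
>    - *Direct version:* measure $\{Q,I-Q\}$, and set $\omega=1$ on the first outcome and $\omega=0$ on the second.
>
> Output Certified if the mean score is at least $1-\frac{3\epsilon}{4\tau^*}$, and Failed otherwise.

### 3.1 Overview of the analysis

Let $E$ be the set of unordered edges of the hypercube. For $f:\{0,1\}^n\to\mathbb C$, define

$$\mathcal V(f)=\min_{c\in\mathbb C}\sum_x w_x|f(x)-c|^2,\qquad \mathcal E(f)=\sum_{\{x,y\}\in E}\kappa_{xy}|f(x)-f(y)|^2,\qquad \kappa_{xy}=\frac{w_xw_y}{w_x+w_y},$$

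where $0/0=0$. Up to the common factor $\sum_xw_x$, the quantities $\mathcal V$ and $\mathcal E/n$ are the variance and the Dirichlet form of the walk. By the variational formula for the spectral gap [LP, Chapter 13], $\tau$ is the least constant such that

$$\mathcal V(f)\le\frac{\tau}{n}\,\mathcal E(f)\qquad\text{for all }f. \tag{1}$$

If the weights were all comparable, the Poincaré inequality of the hypercube would give $\tau=\mathcal O(n)$ at once. The obstacle is that a random state has many vertices of small weight, where $\mathcal E$ gives little control over $f$.

The proof in [HPS] routes flow around those vertices. We instead discard the values of $f$ there and fill them in harmonically. At a harmonic point, the squared gradient is at most twice its average over the neighbors. If no vertex has more than $n/8$ neighbors of small weight, it follows that the edges touching such vertices carry at most half of the energy. The ordinary Poincaré inequality then applies at the cost of a factor of two.

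## 4 An application to state designs

The proof tests only $n$ weights at a time, so it needs few moments of the Haar measure. Call an ensemble of states a *$t$-design with relative error $\gamma$* if

$$(1-\gamma)H_t\preceq\mathbb E\big[|\psi\rangle\langle\psi|^{\otimes t}\big]\preceq(1+\gamma)H_t,$$

where $H_t$ is the same expectation under the Haar measure. The authors of [HPS] asked whether their result extends to designs. Appendix D shows that it does at linear order.

**Theorem 3 (Certification of designs).** *There is an absolute integer constant $C$ such that a state drawn from any $Cn$-design with relative error $2^{-Cn}$ has $\tau\le Cn$ with probability at least $1-3\cdot2^{-n}$.*

Local random circuits of size $\operatorname{poly}(n,t,\log(1/\gamma))$ produce $t$-designs with relative error $\gamma$ [BHH]. Theorem 3 therefore covers the outputs of random circuits of sufficiently large polynomial size.

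## 5 Outlook

**The constant:** Does $\tau/n$ converge in probability for Haar random states, and to what value?

**Shallower circuits:** Does a polynomial bound on $\tau$ hold for random circuits too shallow to form the designs in Theorem 3?

**Two bases:** Running the test in both the $X$ and $Z$ bases gives a constant gap [CLS]. Can harmonic extension shorten that proof too?

# Appendices

## A Related work

**The original proof.** The analysis of random states in [HPS] establishes a local escape property and then builds flows between antipodal vertices. It bounds their congestion through a case analysis of cycles of lengths 4, 6, and 8, extends the flows to all pairs, and finally reinserts the bad vertices. This approach builds on [MSW].

We keep two ideas from that analysis: separating good vertices from bad ones, and attaching a vertex to all of its good neighbors. Lemma 5 replaces the escape paths, the flows, and the cycle counting. The substitution in Proposition 4 is the similarity transformation of [HPS], written in the Dirichlet-form language also used in [CLS].

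**Other protocols.** The shortest earlier proof we know that few single-qubit measurements suffice is due to Gupta, He, and O'Donnell [GHO]. They construct decision-tree bases in which two given states are both phase states, analyze a subtest in those bases, and telescope conditional fidelities. Their theorem covers every target with $\mathcal O(n/\epsilon)$ copies. However, it uses up to $n$ rounds of adaptivity and an oracle for arbitrary product measurements, so it yields neither (a) nor (b) and does not bound $\tau$. The protocols of Li and Zhu [LZ] are also adaptive.

For typical targets and fixed accuracy, a constant number of copies suffices given more access to the target. Coladangelo, Li, Slote, and Wu [CLSW] use amplitudes in two bases and one measurement on $\mathcal O(\log n)$ qubits. Coladangelo, Li, and Slote [CLS] remove the larger measurement through an uncertainty principle, in a paper of over seventy pages. Du et al. [DLH+] use random Pauli bases and random matrix theory. Cao and Bai [CB] determine the optimal copy complexity for product measurements with unrestricted classical processing. We do not reprove these results.

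The overview in [CLS] states that the one-basis gap has order $1/n$, referring to [HPS] and, for tightness, to [CLSW]. The lower bound on the gap proved in the April 2024 version of [HPS] is $\Omega(1/n^2)$. Theorem 2 supplies a proof of the order $1/n$.

**Techniques.** Comparing Markov chains by extending functions to a larger state space is an established method; see Smith [Smi]. A comparison of Dirichlet forms is also among the steps in [CLS]. Fei and Ferreira Pinto [FF] study Poincaré inequalities for the cube after vertex deletion, when the remaining set is monotone. Our inequality (5) is a discrete analogue of the classical fact that $|\nabla g|^2$ is subharmonic when $g$ is harmonic. The contribution here is its use, together with local sparsity, to bound the energy of the extension.

## B Performance guarantees of the protocol

Minimizing a quadratic in $c$ gives, for each edge $\{x,y\}$,

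$$\min_{c\in\mathbb C}\big(w_x|f(x)-c|^2+w_y|f(y)-c|^2\big)=\kappa_{xy}|f(x)-f(y)|^2. \tag{2}$$

**Proposition 4 (Shadow overlap and fidelity).** *Let $F=\langle\psi|\rho|\psi\rangle$ and $\tau^*\ge\max\{\tau,1\}$. In both versions of Protocol 1,*

$$\frac{1-F}{\tau^*}\le1-\mathbb E[\omega]\le1-F .$$

*Proof.* Given $k$ and $z$, let $\sigma$ be the state of qubit $k$. Both versions have conditional mean score $\operatorname{Tr}(Q\sigma)$. In the Pauli version this holds because the mean Bloch vector of $|s\rangle$ is one third of that of $\sigma$, so that $\mathbb E[3|s\rangle\langle s|-I]=\sigma$, as in [HKP].

The pair $(k,z)$ specifies an edge $e=\{x,y\}=\{z^{(0)},z^{(1)}\}$. The operator $\Pi_e=|z\rangle\langle z|\otimes Q$ projects onto the span of $\Psi(x)|x\rangle+\Psi(y)|y\rangle$. With $I_e=|x\rangle\langle x|+|y\rangle\langle y|$, we have

$$\mathbb E[\omega]=\operatorname{Tr}(L\rho),\qquad L=\frac1n\sum_{e\in E}\Pi_e,\qquad I=\frac1n\sum_{e\in E}I_e .$$

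It suffices to show that

$$\frac1{\tau^*}\big(I-|\psi\rangle\langle\psi|\big)\preceq I-L\preceq I-|\psi\rangle\langle\psi|. \tag{3}$$

Since $\Pi_e|\psi\rangle=I_e|\psi\rangle$, the positive semidefinite operator $L$ fixes $|\psi\rangle$. This gives the right inequality.

For the left inequality, take $|\phi\rangle=\sum_x\Psi(x)f(x)|x\rangle$. Its squared distance from the line through $|\psi\rangle$ is $\mathcal V(f)$. Likewise, the squared distance of $I_e|\phi\rangle$ from the range of $\Pi_e$ is the quantity in (2). Hence

$$\langle\phi|\big(I-|\psi\rangle\langle\psi|\big)|\phi\rangle=\mathcal V(f),\qquad\langle\phi|(I-L)|\phi\rangle=\frac1n\mathcal E(f),$$

and (1) proves the inequality on the span of $\{|x\rangle:w_x>0\}$. On the orthogonal complement, both $L$ and $|\psi\rangle\langle\psi|$ vanish, and the inequality reads $1/\tau^*\le1$. ∎

*Proof of Theorem 1.* Put $\eta=\epsilon/\tau^*$ and $p=1-\mathbb E[\omega]$. By Proposition 4, low fidelity gives $p>\eta$ and high fidelity gives $p\le\eta/2$. The protocol compares the empirical value of $p$ with $3\eta/4$.

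In the Pauli version, $\omega\in[-1,2]$. Hoeffding's inequality bounds the error probability by $\exp(-2T(\eta/4)^2/9)=e^{-T\eta^2/72}\le\delta$.

In the direct version, the number of zero scores is binomial with parameters $T$ and $p$. By monotonicity, the worst cases are $p=\eta$ and $p=\eta/2$. The multiplicative Chernoff bounds give error probabilities at most $e^{-T\eta/32}$ and $e^{-T\eta/24}$ respectively, and both are at most $\delta$. ∎

## C Haar random states

Write $x\sim y$ for adjacency in the hypercube, $x^i$ for $x$ with bit $i$ flipped, and $x^{ij}=(x^i)^j=(x^j)^i$. Let

$$D(g)=\sum_{\{x,y\}\in E}|g(x)-g(y)|^2,$$

and let $D_G(g)$ be the same sum restricted to edges with both ends in a set $G$. The form $D$ belongs to the hypercube Laplacian, which has eigenvalue $2|u|$ on the character $(-1)^{u\cdot x}$. So, with $\bar g$ the uniform mean of $g$,

$$\sum_x|g(x)-\bar g|^2\le\tfrac12D(g). \tag{4}$$

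### C.1 Deleting the bad vertices

**Lemma 5 (Poincaré inequality after sparse deletion).** *Partition $\{0,1\}^n$ into sets $G$ and $B$, and suppose that every vertex has at most $n/8$ neighbors in $B$. Then for every $f$ there is a $c\in\mathbb C$ with*

$$\sum_{y\in G}|f(y)-c|^2\le D_G(f).$$

*Proof.* Let $g$ minimize $D$ among the functions that agree with $f$ on $G$. This is a least-squares problem, so a minimizer exists. Put $h(x)=\sum_i|g(x^i)-g(x)|^2$, so that $\sum_xh(x)=2D(g)$.

For $x\in B$, minimality forces $g(x)$ to be the mean of $g(x^1),\dots,g(x^n)$. We express their variance through pairwise differences, and then pass through the common neighbor $x^{ij}$:

$$
\begin{aligned}
h(x)&=\frac1{2n}\sum_{i,j}|g(x^i)-g(x^j)|^2\\
&\le\frac1n\sum_{i,j}\Big(|g(x^i)-g(x^{ij})|^2+|g(x^j)-g(x^{ij})|^2\Big)=\frac2n\sum_{y\sim x}h(y).
\end{aligned}\tag{5}
$$

When we sum over $x\in B$, each $y$ appears at most $n/8$ times. Every edge either lies in $G$ or touches $B$, so

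$$D(g)\le D_G(f)+\sum_{x\in B}h(x)\le D_G(f)+\frac14\sum_yh(y)=D_G(f)+\frac12D(g).$$

Thus $\frac12D(g)\le D_G(f)$. Now apply (4) and take $c=\bar g$. ∎

### C.2 Restoring the weights

**Proposition 6 (A local criterion for fast relaxation).** *Let $0<a\le1$. Suppose that at every vertex*

- *(i) at most $n/8$ neighbors have weight less than $a$, and*
- *(ii) the weights of the neighbors sum to at most $5n$.*

*Then $\tau\le51n/a$.*

*Proof.* Fix $f$, let $G=\{y:w_y\ge a\}$, and take $c$ from Lemma 5. Edges inside $G$ have $\kappa_{xy}\ge a/2$, so

$$\sum_{y\in G}|f(y)-c|^2\le\frac2a\,\mathcal E(f).$$

Consider the ordered pairs $(x,y)$ with $x\sim y$ and $y\in G$. Each edge gives at most two pairs. By (i), each $x$ begins at least $7n/8$ pairs. By (ii), each pair satisfies $w_x=(1+w_x/w_y)\kappa_{xy}\le(6n/a)\kappa_{xy}$. Therefore

$$
\begin{aligned}
\frac{7n}8\,\mathcal V(f)&\le\sum_{y\in G}\sum_{x\sim y}w_x|f(x)-c|^2\\
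&\le2\sum_{y\in G}\sum_{x\sim y}w_x|f(x)-f(y)|^2+2\sum_{y\in G}|f(y)-c|^2\sum_{x\sim y}w_x\\
&\le\frac{24n}a\,\mathcal E(f)+\frac{20n}a\,\mathcal E(f).
\end{aligned}
$$

Since $44\cdot8/7<51$, the claim follows from (1). ∎

### C.3 Proof of Theorem 2

A Haar random state is a normalized vector of independent standard complex Gaussians, and rescaling $\Psi$ does not change $\tau$. We may therefore take the $w_x$ to be independent exponential variables of mean one. Set $a=2^{-24}$ and fix a vertex.

Since $\Pr[w_x<a]\le a$, a union bound over sets of neighbors shows that (i) fails with probability at most $2^na^{n/8}=4^{-n}$. Since $\mathbb E[e^{w_x/2}]=2$, Markov's inequality shows that (ii) fails with probability at most $2^ne^{-5n/2}\le4^{-n}$.

Both conditions therefore hold at all $2^n$ vertices, except with probability at most $2^{1-n}$. Proposition 6 then gives $\tau\le51\cdot2^{24}n\le2^{30}n$, and Theorem 1 gives the certification guarantees.

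For the lower bound, take $f(x)=x_1$, which has $\mathcal V(f)>0$ almost surely. Only edges in direction $1$ contribute to $\mathcal E(f)$, and they partition the vertices. Summing (2) over them gives $\mathcal E(f)\le\mathcal V(f)$, so $\tau\ge n$. ∎

## D State designs

This appendix is not needed for Theorem 2.

*Proof of Theorem 3.* Draw $|\psi\rangle$ from a $t$-design with relative error $\gamma$. Set $w_x=S|\langle x|\psi\rangle|^2$, where $S$ is an independent Gamma variable with shape $2^n$ and scale $1$. For a Haar random state, these weights are independent exponentials of mean one.

The mean of a monomial of degree $d\le t$ in the weights is $\mathbb E[S^d]$ times a diagonal entry of $\mathbb E[|\psi\rangle\langle\psi|^{\otimes d}]$. Partial traces preserve the design inequalities, so this mean is within a factor $1\pm\gamma$ of its Haar value. It remains to detect failure of (i) and (ii) with a polynomial.

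The Laguerre polynomials $\ell_j$ are orthonormal for the exponential distribution and satisfy $\ell_j(0)=1$. Let $m=2^{26}$ and $q=\frac2m\sum_{j=0}^{m-1}\ell_j$. Then $q(0)=2$, and $q^2$ has mean $4/m=2^{-24}$ under that distribution. By continuity, there is an absolute constant $a\in(0,1]$ with $q\ge1$ on $[0,a]$.

For a vertex $y$ with neighborhood $N(y)$, define

$$R_y=\sum_{\substack{A\subseteq N(y)\\|A|>n/8}}\ \prod_{x\in A}q(w_x)^2+\Big(\frac1{5n}\sum_{x\sim y}w_x\Big)^{2n}.$$

This polynomial is nonnegative, has degree at most $2mn$, and is at least $1$ whenever (i) or (ii) fails at $y$. Its Haar mean is at most

$$2^n\,2^{-3n}+\frac{n(n+1)\cdots(3n-1)}{(5n)^{2n}}\le4^{-n}+\Big(\frac25\Big)^{2n}\le2\cdot4^{-n},$$

where we bounded the product by the AM–GM inequality.

If each coefficient of $R_y$ is replaced by its absolute value, the Haar mean is at most $K^n$ for an absolute constant $K$. Indeed, the first sum has at most $2^n$ terms, each a product of at most $n$ independent factors of fixed mean, and the last term already has nonnegative coefficients.

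Consequently, if $t\ge2mn$ and $\gamma\le(4K)^{-n}$, the design mean of $R_y$ is at most $3\cdot4^{-n}$. By Markov's inequality and a union bound over $y$, conditions (i) and (ii) hold everywhere with probability at least $1-3\cdot2^{-n}$. Proposition 6 completes the proof, with any integer $C\ge\max\{2m,\log_2(4K),51/a\}$. ∎
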